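\documentclass[12pt,oneside]{amsart}
\usepackage{times,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remarks}{\begin{quote}{\bf Remarks.\quad}\rm\small}{\end{quote}}
\newcommand{\demo}[1]{\par\medskip\noindent{\bf #1.}}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\uu}{\mathcal{U}}
\newcommand{\vv}{\mathcal{V}}
\newcommand{\ww}{\mathcal{W}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\siln}{\sum\nolimits_{i\le n}}

\begin{document}

\title[Independent changes]{Talagrand's convex hull inequality with
independent changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}\normalsize
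Talagrand's convex hull distance is the cost of a random change of
coordinates that carries a point into a set~$A$. This note asks whether the
coordinates can be changed independently. On finite product spaces they can,
with Talagrand's exponent, if the required chance of landing in~$A$ is less
than the probability~$p$ of~$A$. The underlying inequality implies
Talagrand's and explains his cost function. If only the choice of
coordinates has to be independent, any success probability
$1-\eps\in[1/2,1)$ can be reached by enlarging the radius by a factor of
order $\Lambda=\log(3\eps^{-1}\log(2/p))$. For small~$p$ a factor of order
$\Lambda/\log\Lambda$ is necessary. It is also sufficient when $\eps$ is
small enough in terms of~$p$.
\end{abstract}
\maketitle

\section{Introduction}\label{intro}

Let $X=(X_1,\dots,X_n)$ have independent coordinates taking values in a
finite set~$\xx$. I write $\PP$ for both probabilities and expectations,
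$|\cdot|$ for Euclidean length, and $\#$ for cardinality. For a point~$x$ and
a nonempty subset~$A$ of~$\xx^n$, define
$$
\uu(x,A):=\{S\subseteq[n]:\text{ some $y\in A$ has $y_i=x_i$ for all
$i\notin S$}\}.
$$
This family is increasing: it contains all supersets of its members. The
convex hull distance $D(x,A)$ is the smallest length of a vector
$(\PP\{i\in S\})_{i\le n}$, where $S$ is a random member of~$\uu(x,A)$.
Talagrand (1995, Section~4.1) showed that
\begin{equation}\label{tal}
\PP\{X\in A\}\,\PP\{D(X,A)\ge t\}\le e^{-t^2/4}\qquad\text{for }t\ge0.
\end{equation}

In his Section~4.2 he went further. Write $\pp(A)$ for the probability
measures on~$A$ and, for $c>0$, put
\begin{align*}
\psi_c(\xi)&:=c^{-1}\Big((1-\xi)\log(1-\xi)
 -(1-\xi+c)\log\frac{1-\xi+c}{1+c}\Big),\\
F_{\psi_c}(x,A)&:=\inf_{\nu\in\pp(A)}\siln\psi_c\big(\nu\{y:y_i\ne x_i\}\big).
\end{align*}
Then $F_{\psi_1}\ge D^2/4$ and
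\begin{equation}\label{talc}
\PP\exp F_{\psi_c}(X,A)\le(\PP\{X\in A\})^{-1/c}.
\end{equation}
The notation is that of Pollard (2007), who derived~\eqref{talc} from the
inequalities of H\"older and Jensen, and who identified $\psi_c$ as the
largest solution of a differential inequality. (With this normalization the
exponent is~$1/c$, although the preprint prints it as~$c$.) For other proofs
and functional versions see Marton (1996), Dembo (1997), and Samson (2007).

These results control only the marginals of~$\nu$. The changes that $\nu$
makes to different coordinates might be highly dependent. The question in
this note is: \emph{can the changes be made independently?}

To make the question precise, for $\theta\in[0,1]^n$ let $\mu_\theta$ be the
distribution of the random set that contains each~$i$ independently with
probability~$\theta_i$. For $0<s<1$ define
$$
D_s(x,A):=\min\{|\theta|:\mu_\theta\,\uu(x,A)\ge s\}.
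$$
Conditioning $\mu_\theta$ on $\uu(x,A)$ shows that $D\le D_s/s$. There is no
inequality in the other direction. For example, suppose $\uu(x,A)$ is
generated by $M$ disjoint sets of size $k\ge2$. Then $D^2=k/M$, whereas the
inequality between arithmetic and geometric means gives
$\mu_\theta\,\uu(x,A)\le(|\theta|^2/k)^{k/2}$, so that $D_{1/2}^2\ge k/2$.
Thus \eqref{tal} gives no direct control over~$D_s$.

The answer depends on whether $s$ is smaller or larger than $\PP\{X\in A\}$.
Both cases start from an inequality for functions, which are allowed to take
negative values. For $0\le\theta<1$ define
\begin{equation}\label{phic}
\phi_c(\theta):=\frac{1+c}{c}\log\Big(1-\frac{c\theta}{1+c}\Big)
-\log(1-\theta).
\end{equation}
Its derivative is $\theta/((1-\theta)(1+c-c\theta))$, so
$\phi_c(\theta)\ge\theta^2/(2+2c)$.

\begin{theorem}\label{product}
Suppose $c>0$ and $f:\xx^n\to\RR$ has $\PP f(X)>0$. Then there exist
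\emph{product} probability measures $\nu_x$, for $x\in\xx^n$, with
$\nu_xf>0$ and $\theta_i(x):=\nu_x\{y:y_i\ne x_i\}<1$, such that
\begin{equation}\label{main}
\PP\Big((\nu_Xf)^{-1/c}\exp\siln\phi_c(\theta_i(X))\Big)
\le(\PP f(X))^{-1/c}.
\end{equation}
Among convex functions from $[0,1)$ to $\RR^+$ that vanish at zero, $\phi_c$
is the largest for which the assertion holds for all $X$ and~$f$.
\end{theorem}

\begin{corollary}\label{below}
Suppose $0<s<p=\PP\{X\in A\}$. Then there exist product probability measures
$\nu_x$ with $\nu_xA>s$ and $\PP\exp(|\theta(X)|^2/4)\le(1-s)/(p-s)$. In
particular,
\begin{equation}\label{tails}
\frac{p-s}{1-s}\,\PP\{D_s(X,A)\ge t\}\le e^{-t^2/4}\qquad\text{for }t\ge0.
\end{equation}
\end{corollary}

The proof of the Theorem makes no use of H\"older's inequality. As shown in
Section~\ref{prodproof}, conditioning $\nu_x$ on~$A$ recovers both
\eqref{talc} and the inequality of Talagrand (1996a) for two independent
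points of~$A$, each with its original constants. It also accounts for the
form of~$\psi_c$. If $\kl(\xi,\theta)$ denotes the relative entropy of
Bernoulli$(\xi)$ with respect to Bernoulli$(\theta)$, then
\begin{equation}\label{infconv}
\psi_c(\xi)=\min_{0\le\theta<1}\big(\phi_c(\theta)+c^{-1}\kl(\xi,\theta)\big).
\end{equation}
That is, Talagrand's cost is the cost of an independent change plus the cost
of conditioning on its success.

For $s$ greater than $\PP\{X\in A\}$ there is no dimension-free bound for
product measures with $\nu_xA\ge s$; see Remark~(i). The distance $D_s$, which
lets the new values be chosen after the coordinates have been selected, does
still concentrate. However, an extra factor appears, and it cannot be removed.

\begin{theorem}\label{above}
For $0<p\le1$ and $0<\eps\le1/2$, put $L:=\log(2/p)$ and
$\Lambda:=\log(3L/\eps)$. There are positive universal constants $C$
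and~$p_0$ for which the following assertions hold.
\begin{enumerate}
\item If $\PP\{X\in A\}\ge p$ then
$$
p\,\PP\{D_{1-\eps}(X,A)\ge28\Lambda t\}\le2e^{-t^2/4}\qquad\text{for }t\ge0.
$$
\item If also $\Lambda\ge(\log3L)^2$, the factor $28\Lambda$ can be replaced
by $C\Lambda/\log\Lambda$.
\item For each $p\le p_0$ and each~$\eps$ there exist an~$n$ and a decreasing
subset~$A$ of $\{0,1\}^n$ for which, with $X$ uniformly distributed,
$\PP\{X\in A\}\ge p$ and
$$
\PP\Big\{D_{1-\eps}(X,A)\ge\frac{\Lambda\sqrt L}{C\log\Lambda}\Big\}
\ge\frac34 .
$$
\end{enumerate}
\end{theorem}

By~(iii), inequality~\eqref{tal} is false for $D_{1/2}$, whatever constants
are allowed. For small~$p$, the largest possible median of $D_{1/2}(X,A)$ lies
between constant multiples of $\sqrt L\log L/\log\log L$ and $\sqrt L\log L$,
whereas the median of $D(X,A)$ is $O(\sqrt L)$. For $p\le p_0$ and $\eps$ in the
range covered by~(ii), the largest possible median of $D_{1-\eps}(X,A)$ has
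the exact order $\sqrt L\,\Lambda/\log\Lambda$.

The upper bounds come from Corollary~\ref{below} and a lemma that is proved in
Section~\ref{sprinkle}. For a family $\uu$ and a set~$J$, write
$\uu_J:=\{S:S\cup J\in\uu\}$.

\begin{lemma}[Sprinkling lemma]\label{sprinkling}
Suppose $\uu$ is an increasing family with $\mu_\theta\,\uu\ge e^{-L}$, where
$\theta\in[0,1)^n$ and $L\ge\log2$. Let $Y_N$ be the union of $N$ independent
samples from~$\mu_\theta$.
\begin{enumerate}
\item There is a set $J$ with $\#J\le L/\log2$ such that
$\PP\{Y_{18k+2}\notin\uu_J\}\le\frac32L2^{-k}$ for all integers $k\ge0$.
\item For each $\kappa\ge1$ there is a set $J$ with $\#J\le e^{126\kappa}L$
such that $\PP\{Y_N\notin\uu_J\}\le e^{-\kappa N}$ for all
$N\ge C_1\kappa\log3L$, where $C_1$ is a universal constant.
\end{enumerate}
\end{lemma}

Part~(i) is a relative of the spread lemma of Alweiss, Lovett, Wu, and Zhang
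(2021) and Frankston, Kahn, Narayanan, and Park (2021). In their result the
number of rounds is logarithmic in the size of the sets, which here could
grow with~$n$. Keevash, Lifshitz, Long, and Minzer (2019, Theorem~1.6) have a
dimension-free result of the same kind for equal~$\theta_i$, in which the
density is multiplied by a power of~$L$ rather than by its logarithm.

\begin{remarks}
\begin{enumerate}
\item The level $s=p$ is critical for the first assertion of
Corollary~\ref{below}. Given $p<s$, choose integers with $p<j/q<s$. In the
uniform cube $\{0,1\}^n$, let $A$ be the set where $\sum x_i$ is at most
$n/2+a\sqrt n$ and is congruent to one of $1,\dots,j$ modulo~$q$. For a large
fixed~$a$, its probability exceeds~$p$ for all large~$n$. The points with
$\sum x_i\ge n/2+(a+1)\sqrt n$ have probability bounded away from zero. At
such a point, a product measure with $\nu A\ge s$ must have
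$\sum\theta_i\ge s\sqrt n$. If $|\theta|$ stayed bounded, the variance of
$\sum y_i$ under~$\nu$ would tend to infinity. That sum would then be
asymptotically uniform modulo~$q$, forcing $\nu A\le j/q+o(1)$.

\item For $\xx=\{0,1\}$ a product measure is a point of $[0,1]^n$, and
$|\theta(x)|$ is its Euclidean distance from~$x$. Thus, if $f$ is a
multi-affine function on $[0,1]^n$ with $f\le1$ and $f(\PP X)>0$, then
$$
f(\PP X)\,\PP\exp\big(\tfrac14\operatorname{dist}(X,\{f>0\})^2\big)\le1 .
$$
The set $\{f>0\}$ need not be convex.

\item The sequential couplings of Marton and Dembo are close in spirit to
Theorem~\ref{product}. When the target of such a coupling is the product law
itself, the changes can be made conditionally independent. When the target is
the law conditioned on~$A$, each change depends on the outcomes of the earlier
ones.

\item The upper bounds for the tails of $D_s$ extend to compact~$A$ when $\xx$
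is Polish. Partition the union of the coordinate projections of~$A$ into
finitely many cells of diameter at most~$1/k$, treat the rest of~$\xx$ as one
more cell, and let $A_k$ be the union of the product cells that meet~$A$. By
compactness, for each~$x$ we have $\uu(x,A_k)=\uu(x,A)$ for all large~$k$.

\item I have not been able to decide whether Theorem~\ref{above}(ii) holds
without the restriction on~$\Lambda$. For fixed~$\eps$ the upper and lower
bounds differ by a factor of order $\log\log\log(1/p)$.
\end{enumerate}
\end{remarks}

\section{Proof of Theorem~\ref{product}}\label{prodproof}

The argument rests on one identity. For $u\ge0$ put
$$
\theta(u):=\frac{(1+c)u}{c+(1+c)u}.
$$
For $\theta=\theta(u)$ we have $1-\theta=c/(c+(1+c)u)$ and
$$
1-(1-\theta)u=\frac{c+u}{c+(1+c)u}=1-\frac{c\theta}{1+c}>0 .
$$
Substitution into \eqref{phic} gives
\begin{equation}\label{identity}
e^{\phi_c(\theta)}\big(1-(1-\theta)u\big)^{-1/c}=1+u/c
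\qquad\text{when }\theta=\theta(u).
\end{equation}

Now use induction, starting from $n=0$, where $f$ is a constant and
\eqref{main} is an equality. For $n\ge1$ write $x=(w,z)$ with $z=x_n$, and
factor the distribution of~$X$ as $\QQ=\QQ_{-n}\otimes Q_n$. Let $m$ maximize
$g(z):=\QQ_{-n}f(\cdot,z)$. Then $g(m)\ge\QQ f>0$. Define
$$
u_z:=1-g(z)/g(m),\qquad\theta_z:=\theta(u_z),\qquad
f_z:=(1-\theta_z)f(\cdot,z)+\theta_zf(\cdot,m).
$$
The function $f_z$ on $\xx^{n-1}$ has the positive mean
$g(m)(1-(1-\theta_z)u_z)$. Let $\nu^z_w$ be the product measures that the
inductive hypothesis provides for~$f_z$, and put
$$
\nu_{(w,z)}:=\nu_w^z\otimes\big((1-\theta_z)\delta_z+\theta_z\delta_m\big).
$$
This product measure satisfies $\nu_{(w,z)}f=\nu_w^zf_z>0$. It changes the
last coordinate with probability~$\theta_z$, even when $z=m$, because
$\theta_m=0$.

For fixed~$z$, integrate the left-hand side of~\eqref{main} over~$w$. By the
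inductive hypothesis and~\eqref{identity}, the result is at most
$$
e^{\phi_c(\theta_z)}(\QQ_{-n}f_z)^{-1/c}=g(m)^{-1/c}(1+u_z/c).
$$
The bound is linear in~$u_z$, whose mean is $\bar u=1-\QQ f/g(m)<1$. By
convexity $1+\bar u/c\le(1-\bar u)^{-1/c}$, so integration over~$z$ gives the
bound $(\QQ f)^{-1/c}$.

Notice where the argument departs from Talagrand's. He applied the inductive
hypothesis to two cross sections and then mixed the two resulting measures,
which destroys independence. Here the cross sections are mixed first.

\demo{The cost is the largest possible}
Suppose the assertion holds with a convex $\phi\ge0$ that vanishes at zero.
Take $n=1$ and $X$ Bernoulli$(\beta)$, with $f(0)=1$ and $f(1)=1-u$, where
$u\ge0$. The integrand in \eqref{main} is at least~$1$ at $x=0$. Letting
$\beta$ tend to zero we get
$$
\inf\nolimits_\theta\,e^{\phi(\theta)}(1-(1-\theta)u)^{-1/c}\le1+u/c,
$$
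the infimum running over those $\theta$ for which $(1-\theta)u<1$. Given
$\theta_0\in(0,1)$, choose $u$ in $[0,1/(1-\theta_0))$ so that
$c^{-1}u/(1-(1-\theta_0)u)$ is a subgradient of~$\phi$ at~$\theta_0$. The
logarithm of the function being minimized is convex, so the infimum is
achieved at~$\theta_0$. Thus
$$
(1-\theta_0)e^{\phi(\theta_0)}
\le(1-\theta_0)(1+u/c)\big(1-(1-\theta_0)u\big)^{1/c}
\le\Big(1-\frac{c\theta_0}{1+c}\Big)^{(1+c)/c},
$$
by the inequality between geometric and arithmetic means with weights
$c/(1+c)$ and $1/(1+c)$. That is, $\phi(\theta_0)\le\phi_c(\theta_0)$. \qed

\demo{Proof of Corollary~\ref{below}}
Take $c=1$ and $f=(1_A-s)/(1-s)$. Then $\nu_xf>0$ means $\nu_xA>s$, and the
factor $(\nu_xf)^{-1}$ is at least~$1$. Under~$\nu_x$ the set
$\{i:y_i\ne x_i\}$ has distribution $\mu_{\theta(x)}$, and it belongs to
$\uu(x,A)$ whenever $y\in A$. Hence $D_s(x,A)\le|\theta(x)|$, and Markov's
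inequality gives~\eqref{tails}. \qed

\demo{Special cases}
First check~\eqref{infconv}. The derivative with respect to~$\theta$ of the
function being minimized is
$$
\frac1{c\theta(1-\theta)}\Big(\frac{(1+c)\theta}{1+c-c\theta}-\xi\Big).
$$
The minimum is therefore at $\theta=\xi/a$, with $1-\theta=b/a$, where
$a:=1+c\xi/(1+c)$ and $b:=1-\xi/(1+c)$. At that point
$$
c\phi_c(\theta)=-\log a-c\log b,\qquad
\kl(\xi,\theta)=\log a+(1-\xi)\log\frac{1-\xi}{b},
$$
and these two expressions sum to $c\psi_c(\xi)$.

Now take $f=1_A$, and let $\pi$ be the distribution of $\{i:y_i\ne x_i\}$
under the conditioned measure $\nu_x(\cdot\mid A)\in\pp(A)$. Its density with
respect to $\mu_{\theta(x)}$ is at most $1/\nu_xA$. Relative entropy with
respect to a product measure dominates the sum of the relative entropies of
the marginals, so the marginals $\xi_i$ of~$\pi$ satisfy
$\sum_i\kl(\xi_i,\theta_i(x))\le\log(1/\nu_xA)$. By~\eqref{infconv},
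$\exp F_{\psi_c}(x,A)$ is at most the integrand in~\eqref{main}.
Inequality~\eqref{talc} follows.

Talagrand (1996a) showed that $\PP\{X\in A\}\,\PP e(X,A)\le1$, where
$$
e(x,A):=\inf_{\nu\in\pp(A)}\iint(5/4)^{\#\{i\,:\,x_i\ne y_i,\ x_i\ne y_i'\}}
\,\nu(dy)\,\nu(dy').
$$
As an operator on $L^2(\mu_\theta)$, the kernel $(5/4)^{\#(S\cap S')}$ is a
tensor product of positive semidefinite operators. Their largest eigenvalues
$\lambda_i\ge1$ solve $(\lambda_i-1)(\lambda_i-\theta_i/4)=\theta_i^2/4$, so
that $\lambda_i\le1+\theta_i^2/(4-4\theta_i)=e^{\phi_1(\theta_i)}$. The density
of~$\pi$ has squared norm at most $1/\nu_xA$. Thus $e(x,A)$ is also bounded by
the integrand in~\eqref{main}, with $c=1$.

\section{Proof of Theorem~\ref{above}}\label{aboveproof}

\demo{Proof of (i) and (ii)}
Both assertions are trivial unless $t^2\ge4L$. Corollary~\ref{below} with
$s=p/2$ provides vectors $\theta(x)\in[0,1)^n$ for which
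$$
\mu_{\theta(x)}\,\uu(x,A)\ge e^{-L}\qquad\text{and}\qquad
p\,\PP\{|\theta(X)|\ge t\}\le2e^{-t^2/4}.
$$
Fix an $x$ with $|\theta(x)|<t$ and apply Lemma~\ref{sprinkling} to
$\uu=\uu(x,A)$. The set $J\cup Y_N$ has independent coordinates. It contains
$i$ with probability~$1$ if $i\in J$, and with probability at most
$N\theta_i(x)$ otherwise. Consequently,
\begin{equation}\label{radius}
D_{1-\eps}(x,A)<Nt+\sqrt{\#J}\qquad\text{if }\PP\{Y_N\notin\uu_J\}\le\eps.
\end{equation}

For (i) take $N=18k+2$ with
$k=\lceil\log_2(3L/(2\eps))\rceil\le\Lambda/\log2$. Because
$\sqrt{\#J}\le0.61t$ and $\Lambda\ge1.4$, the bound in~\eqref{radius} is at
most $(26\Lambda+2.61)t\le28\Lambda t$.

For (ii) we may suppose that $\Lambda$ exceeds a large universal constant,
since otherwise (i) suffices. Take $\kappa=(\log\Lambda)/126$ and
$N=\lceil\Lambda/\kappa\rceil$. Then
$N\ge C_1\kappa\sqrt\Lambda\ge C_1\kappa\log3L$ and
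$e^{-\kappa N}\le e^{-\Lambda}\le\eps$. Also $\#J\le\Lambda L\le\Lambda t^2/4$.
The bound in~\eqref{radius} is at most $Ct\Lambda/\log\Lambda$.

\demo{Proof of (iii)}
The set will be a product of many copies of one block, which is a variant of
the random monotone set of Talagrand (1996b). I claim that for each large
integer~$\rho$, with $d:=\rho^6$, the cube $\{0,1\}^d$ contains a decreasing
set~$A_0$ of probability at least $1/4$ and a set~$B_0$ of probability at least
$1/100$ such that
\begin{equation}\label{block}
1-\mu_\theta\,\uu(x,A_0)\ge\beta:=e^{-208\rho\log\rho}
\qquad\text{if $x\in B_0$ and $|\theta|\le\rho$.}
\end{equation}

Put $\ell:=\lceil2\log d\rceil\le13\log\rho$ and $w:=\ell\rho^3$. Generate
$2^{w-4}$ independent \emph{clauses}, each being the set of values taken by
$w$ independent uniform draws from~$[d]$. Say that $x$ contains a clause~$K$
if $x_i=1$ for all $i\in K$. For a fixed~$x$ this event has probability
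$(\sum_ix_i/d)^w$. Let $A_0$ consist of the points that contain no clause. Let
$B_0$ consist of the points that contain at least one clause, and for which no
coordinate lies in more than a fraction $4\ell/\rho^3$ of the contained clauses
(counted with multiplicity).

A point with $\sum x_i\le d/2$ lies outside~$A_0$ with probability at most
$1/16$. Such points make up at least half of the cube.

The points with $\sum x_i\ge d/2+\sqrt d$ make up at least $1/50$ of the cube
for large~$\rho$, by the central limit theorem. For such a point the number~$M$
of contained clauses is binomial, with mean at least
$(1+2/\sqrt d)^w/16\ge e^\ell/16\ge d^2/16$. Hence $M\ge d$ with probability
tending to one, uniformly in~$x$. Given which clauses are contained, they are
independent, and each includes a given coordinate with probability at most
$2w/d=2\ell/\rho^3$. When $M\ge d$, the Chernoff bound shows that the chance of
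some coordinate lying in more than twice that fraction is at most
$d\exp(-2\ell\rho^3/3)$. For large~$\rho$ the point therefore lies outside
$B_0$ with probability at most $1/16$.

By Markov's inequality, some choice of clauses puts at least half of the
points of the first kind in~$A_0$ and at least half of the points of the second
kind in~$B_0$. Fix such a choice.

Suppose $x\in B_0$ and $|\theta|\le\rho$. Pick $K$ uniformly from the clauses
contained in~$x$. At most $4\rho^2$ coordinates have $\theta_i>1/2$, and $K$
includes one of them with probability at most $16\ell/\rho<1/2$. The mean of
$\sum_{i\in K}\theta_i$ is at most
$(4\ell/\rho^3)\sqrt d\,|\theta|\le4\ell\rho$. Some contained clause must
therefore have $\max_{i\in K}\theta_i\le1/2$ and
$\sum_{i\in K}\theta_i\le8\ell\rho$. A set that misses this clause cannot belong
to $\uu(x,A_0)$. Under~$\mu_\theta$ the chance of missing it is
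$\prod_{i\in K}(1-\theta_i)\ge e^{-16\ell\rho}$, which proves~\eqref{block}.

Now put
$$
m:=\lfloor\log_4(1/p)\rfloor,\qquad
\rho:=\lfloor\Lambda/(416\log\Lambda)\rfloor,\qquad A:=A_0^m.
$$
Then $\PP\{X\in A\}\ge4^{-m}\ge p$. If $p_0$ is small enough, both $m$ and $\rho$
are large, $m\ge L/2$, and
$$
208\rho\log\rho\le\Lambda/2\le\log(m/(800\eps)),
$$
so that $\beta m\ge800\eps$. With probability at least $3/4$, at least $m/200$
of the blocks of~$X$ lie in~$B_0$. Let $x$ be such a point, and suppose
$|\theta|^2\le m\rho^2/400$. On at least $m/400$ of those blocks the restriction
of~$\theta$ has length at most~$\rho$. A set belongs to $\uu(x,A)$ only if it
succeeds on every block, whence
$$
\mu_\theta\,\uu(x,A)\le(1-\beta)^{m/400}\le e^{-2\eps}<1-\eps .
$$
It follows that $D_{1-\eps}(x,A)\ge\rho\sqrt m/20$, as required. \qed

\section{Proof of the Sprinkling Lemma}\label{sprinkle}

Start with a standard device from work on sunflowers. For a $\delta>0$, let $J$
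maximize $e^{-\delta\#J}\mu_\theta\,\uu_J$, and put $\vv:=\uu_J$. Comparison
with the empty set and with $J\cup I$ gives $\#J\le L/\delta$ and
\begin{equation}\label{global}
\mu_\theta\vv\ge e^{-L},\qquad
\mu_\theta\vv_I\le e^{\delta\#I}\mu_\theta\vv\quad\text{for all }I.
\end{equation}
Write $H(S\,\|\,\mu)$ for the relative entropy of the distribution of~$S$ with
respect to~$\mu$. The Lemma will follow from four assertions, in which $\ww$ and
$\vv$ are arbitrary increasing families. Coordinates that are selected with
probability zero play no role in their proofs and can be discarded.

\begin{itemize}
\item[(a)] Let $S$ be a random member of~$\ww$, and let $W$ be the union of two
samples from~$\mu_\sigma$, all three sets being independent. The smallest subset
of~$S$ that belongs to~$\ww_W$ has expected size at most
$\frac32H(S\,\|\,\mu_\sigma)$.

\item[(b)] Let $T$ be a random member of~$\ww$ for which
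\begin{equation}\label{spread}
\PP\{I\subseteq T\}\le\prod\nolimits_{i\in I}(2\theta_i)\qquad\text{for all }I,
\end{equation}
and let $W$ be an independent copy of~$Y_{18}$. The smallest subset of~$T$ that
belongs to~$\ww_W$ has expected size at most $\frac12\PP\#T$.

\item[(c)] If \eqref{global} holds with $\delta=\log2$, then
$\PP\{Y_{18k+2}\notin\vv\}\le\frac32L2^{-k}$.

\item[(d)] If \eqref{global} holds with $\delta=e^{-126\kappa}$, then
$\PP\{Y_N\notin\vv\}\le e^{-\kappa N}$ for $N\ge C_1\kappa\log3L$.
\end{itemize}

Assertions (c) and (d) are the two parts of the Lemma. The iteration in~(c) is
the one used for the spread lemma, with smallest fragments as in Park and Pham
(2024). The conditional resampling in~(a) and the likelihood ratio calculation
in~(b) adapt ideas of Mossel, Niles-Weed, Sun, and Zadik (2022). The entropy
bound in~(a) is what removes the dependence on the sizes of the sets. The proof
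of~(d) uses a pigeonhole argument for entropy increments, of the kind found in
information-theoretic proofs of de~Finetti's theorem (Gavalakis and Kontoyiannis
2021).

\demo{Proof of (a)}
Let $\omega_i$ count how many of the three sets contain~$i$. Put
$E_1:=\{i:\omega_i=1\}$ and $E_2:=\{i:\omega_i\ge2\}$. Let $\pi_\omega$ be the
conditional distribution of $B:=S\cap E_1$ given~$\omega$. If $S$ had
distribution~$\mu_\sigma$ then, by symmetry, $B$ would contain each point of~$E_1$
independently with probability~$1/3$. Write $H_\omega$ for the relative entropy
of~$\pi_\omega$ with respect to that product measure. The chain rule and the
data processing inequality give $\PP H_\omega\le H(S\,\|\,\mu_\sigma)$.

Given $\omega$, couple $B$ with a second set~$B'$, also with
distribution~$\pi_\omega$, one coordinate at a time. Let $a_i$ be the conditional
probability under~$\pi_\omega$ that $i\in B$, given the earlier coordinates
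of~$B$. Define $a_i'$ in the same way from~$B'$. With independent uniform
variables~$U_i$, put $i$ in~$B$ when $U_i<a_i$ and in~$B'$ when $U_i>1-a_i'$.
Pinsker's inequality gives
$$
\kl(a,\tfrac13)\ge2(a-\tfrac13)^2\ge\tfrac43(a-\tfrac12)^+ .
$$
Thus, with all expectations conditional on~$\omega$,
$$
\PP\#(B\cap B')=\sum_{i\in E_1}\PP(a_i+a_i'-1)^+
\le2\sum_{i\in E_1}\PP(a_i-\tfrac12)^+\le\tfrac32H_\omega ,
$$
the last step by the chain rule.

Because $S\subseteq B\cup E_2$, every set in the support of~$\pi_\omega$ belongs
to~$\ww_{E_2}$. In particular $B'\cup E_2\in\ww$. Both $E_2$ and $B'\setminus B$
are subsets of~$W$. Hence $B\cap B'$ is a subset of~$S$ that belongs to~$\ww_W$.

\demo{Proof of (b)}
Split $W$ into three independent samples from~$\mu_\sigma$, where
$\sigma_i:=1-(1-\theta_i)^6$, and call the first one~$V$. Note that
$\sigma_i^{-1}-1\le1/(6\theta_i)$. Let $T'$ be an independent copy of~$T$. The
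distribution of $S:=T\cup V$ has density
$$
q(Z)=\PP\Big(1\{T'\subseteq Z\}\prod\nolimits_{i\in T'}\sigma_i^{-1}\Big)
$$
with respect to~$\mu_\sigma$. With $T$ held fixed, averaging over $V$ and~$T'$
gives
$$
\PP q(T\cup V)=\PP\prod_{i\in T\cap T'}\sigma_i^{-1}
=\sum_{I\subseteq T}\PP\{I\subseteq T'\}\prod_{i\in I}(\sigma_i^{-1}-1)
\le(4/3)^{\#T}.
$$
By Jensen's inequality, $H(S\,\|\,\mu_\sigma)=\PP\log q(S)\le\frac13\PP\#T$.
Apply (a) to~$S$ and the other two samples, then remove the points of~$V$ from
the resulting subset.

\demo{Proof of (c)}
Let $S$ have distribution $\mu_\theta(\cdot\mid\vv)$, independently of the
samples that make up the increasing sequence~$Y_N$. Then
$H(S\,\|\,\mu_\theta)\le L$. Also $S$ satisfies~\eqref{spread}, because
$$
\PP\{I\subseteq S\}=\frac{\mu_\theta\vv_I}{\mu_\theta\vv}
\prod\nolimits_{i\in I}\theta_i .
$$
Put $T_{-1}:=S$. For $k\ge0$ let $T_k$ be a smallest subset of $T_{k-1}$ for
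which $T_k\cup Y_{18k+2}\in\vv$, with ties broken by a fixed rule. By~(a),
$\PP\#T_0\le\frac32L$. Conditionally on the first $18k+2$ samples, $T_k$ still
satisfies~\eqref{spread}, for it is a subset of~$S$, which is independent of
those samples. An application of~(b) to the family $\vv_{Y_{18k+2}}$ gives
$\PP\#T_{k+1}\le\frac12\PP\#T_k$. Finally,
$\PP\{Y_{18k+2}\notin\vv\}\le\PP\#T_k$.

\demo{Proof of (d)}
Put $r_i:=-\log(1-\theta_i)$ and $a:=42\kappa$, so that $\delta=e^{-3a}$. Call a
set~$K$ \emph{light} if $\sum_{i\in K}r_i\le a$.

The first step is to show that the loss of a light set does little harm. Let
$\theta'$ be obtained from~$\theta$ by setting the coordinates in a light set~$K$
to zero. Let $S$ and $S'$ be independent samples from~$\mu_\theta$, and put
$I:=S'\cap K$. Conditionally on $S\cap K=\emptyset$, the sets $S$ and $S\cup I$
have distributions $\mu_{\theta'}$ and~$\mu_\theta$. Therefore
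$$
e^{-a}(\mu_\theta\vv-\mu_{\theta'}\vv)
\le\PP\{S\notin\vv,\ S\cup I\in\vv\}
\le(\PP e^{\delta\#I}-1)\,\mu_\theta\vv\le4a\delta\,\mu_\theta\vv .
$$
It follows that $\mu_{\theta'}\vv\ge\frac34\mu_\theta\vv$. As
$\mu_{\theta'}\vv_I\le\mu_\theta\vv_I$ for every~$I$, the
conditions~\eqref{global} hold for~$\theta'$, with $2L$ and $\log2$ in place of
$L$ and~$\delta$. Put $k:=\lceil2\log_2(3L)\rceil$ and $m:=2(18k+2)\le40k$.
By~(c), the union $Y'$ of $m/2$ independent samples from~$\mu_{\theta'}$ satisfies
\begin{equation}\label{light}
\PP\{Y'\notin\vv\}\le3L2^{-k}\le2^{-k/2}.
\end{equation}

For the second step, run independent Poisson processes with rates~$r_i$, and let
$Y_t$ be the set of coordinates that have received a point by time~$t$. For
integer times the notation agrees with that of the Lemma. Suppose
$z:=\PP\{Y_N\notin\vv\}>e^{-\kappa N}$, and write $\PP^*$ for the distribution of
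the processes conditioned on this event. Define
$$
Z_t(I):=\PP\{I\cup Y_{N-t}\notin\vv\},\qquad
h(t):=\PP^*\log\big(Z_t(Y_t)/z\big)\qquad\text{for }0\le t\le N.
$$
On the history up to time~$t$, the measure $\PP^*$ has density $Z_t(Y_t)/z$. Each
function $t\mapsto Z_t(I)$ is smooth, and either strictly positive or identically
zero, so $h$ is smooth. Also $h(0)=0$ and $h(N)<\kappa N$. Differentiation, using
the backward equation
$\partial_tZ_t(I)=\sum_ir_i(Z_t(I)-Z_t(I\cup\{i\}))$, gives $h'(t)=\PP^*G_t$,
where
$$
G_t:=\siln r_i(b_i\log b_i-b_i+1)\ge0,\qquad
b_i:=\frac{Z_t(Y_t\cup\{i\})}{Z_t(Y_t)}.
$$

Let $M_i$ be the number of points received by coordinate~$i$ during $(t,t+\tau]$,
where $t+\tau\le N$. Under $\PP^*$, given~$Y_t$, the vector~$M$ has density
$Z_{t+\tau}(Y_{t+\tau})/Z_t(Y_t)$ with respect to the product of the
Poisson$(\tau r_i)$ distributions. The Poisson identity
$\PP M_ig(M)=\tau r_i\PP g(M+e_i)$ shows that $M_i$ has conditional mean
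$\tau r_ib_i$. Let $\Pi$ be the product of the Poisson distributions with these
means, and let $R_{t,\tau}$ be the relative entropy of the conditional
distribution of~$M$ with respect to~$\Pi$. The log density of~$\Pi$ with respect
to the original Poisson product is $\sum_i(M_i\log b_i-\tau r_i(b_i-1))$, which
has conditional mean~$\tau G_t$. Hence
\begin{equation}\label{remainder}
0\le\PP^*R_{t,\tau}=h(t+\tau)-h(t)-\tau h'(t).
\end{equation}
In particular $h$ is convex, which implies $0\le h'\le2\kappa$ on $[0,N/2]$.

That interval contains $j:=\lfloor N/(2m)\rfloor$ consecutive intervals of
length~$m$. If $C_1$ is large enough then $j>700\kappa$. On one of them, say
$[t,t+m]$, the derivative $h'$ increases by at most $2\kappa/j$.
By~\eqref{remainder}, $\PP^*R_{t,m}\le2\kappa m/j$. Also $\PP^*G_t\le2\kappa$.
Markov's inequality provides a value of~$Y_t$ for which
$$
G_t\le6\kappa\qquad\text{and}\qquad R_{t,m}\le6\kappa m/j .
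$$
For this value the set $K:=\{i:b_i<1/2\}$ is light, because $b\log b-b+1>1/7$ on
$[0,1/2]$.

The conditional distribution of~$M$ is concentrated on the event that
$\{i:M_i>0\}\notin\vv$. That event must then have $\Pi$ probability at least
$\exp(-R_{t,m})$. But under~$\Pi$ each $M_i$ with $i\notin K$ has mean at least
$mr_i/2$, so $\{i:M_i>0\}$ can be coupled to contain the set~$Y'$
from~\eqref{light}. Consequently,
$$
\tfrac12k\log2\le R_{t,m}\le240\kappa k/j ,
$$
which contradicts $j>700\kappa$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}
\newcommand{\rf}{\par\hangindent=1.5em\hangafter=1 }

\rf Alweiss, R., S. Lovett, K. Wu, and J. Zhang (2021). Improved bounds for the
sunflower lemma. \emph{Annals of Mathematics} 194, 795--815.

\rf Dembo, A. (1997). Information inequalities and concentration of measure.
\emph{Annals of Probability} 25, 927--939.

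\rf Frankston, K., J. Kahn, B. Narayanan, and J. Park (2021). Thresholds versus
fractional expectation-thresholds. \emph{Annals of Mathematics} 194, 475--495.

\rf Gavalakis, L. and I. Kontoyiannis (2021). An information-theoretic proof of a
finite de~Finetti theorem. \emph{Electronic Communications in Probability} 26.

\rf Keevash, P., N. Lifshitz, E. Long, and D. Minzer (2019). Hypercontractivity
for global functions and sharp thresholds. arXiv:1906.05568.

\rf Marton, K. (1996). A measure concentration inequality for contracting Markov
chains. \emph{Geometric and Functional Analysis} 6, 556--571.

\rf Mossel, E., J. Niles-Weed, N. Sun, and I. Zadik (2022). A second moment proof
of the spread lemma. arXiv:2209.11347.

\rf Park, J. and H.~T. Pham (2024). A proof of the Kahn--Kalai conjecture.
\emph{Journal of the American Mathematical Society} 37, 235--243.

\rf Pollard, D. (2007). A note on Talagrand's convex hull concentration
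inequality. In \emph{Asymptotics: Particles, Processes and Inverse Problems}, IMS
Lecture Notes--Monograph Series 55, 196--203. Preprint arXiv:math/0611770.

\rf Samson, P.-M. (2007). Infimum-convolution description of concentration
properties of product probability measures, with applications. \emph{Annales de
l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 43, 321--338.

\rf Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities
in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES} 81, 73--205.

\rf Talagrand, M. (1996a). New concentration inequalities in product spaces.
\emph{Inventiones Mathematicae} 126, 505--563.

\rf Talagrand, M. (1996b). How much are increasing sets positively correlated?
\emph{Combinatorica} 16, 243--258.
\par\endgroup

\end{document}
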